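\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\cA}{c_{\mathcal{A}}}

\title{Distributed Exploration with Entangled Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hillel et al.\ showed that $k$ players who communicate once can find the best arm of a bandit about $\sqrt{k}$ times faster than one player, and no faster.
We ask whether shared entanglement, which cannot carry messages, can stand in for the missing communication.
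If rewards are ordinary samples, it does not improve the exponent for any fixed number of rounds.
If the arms are simulators that can be run in superposition, it does, and we determine by how much.
Relative to the optimal serial quantum algorithm, the best one-round speed-up is $k^{1/4}$ without entanglement and $k^{1/3}$ with it.
With $r$ rounds the speed-ups are $k^{r/(2r+2)}$ and $k^{(2^r-1)/(2^{r+1}-1)}$.
All these bounds are tight up to logarithmic factors.
Both sequences tend to $\sqrt{k}$. On instances of hardness polynomial in $k$, coming within logarithmic factors of this limit takes $\Theta(\log k/\log\log k)$ rounds without entanglement and $\Theta(\log\log k)$ rounds with it.
\end{abstract}

\section{Introduction}

Multi-armed bandit algorithms are often run on arms that are computer programs.
A pull may play out a game from a candidate move, or test a model on a random example, and the goal is to find the best candidate quickly.
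A single machine needs about $H$ pulls, where $H$ is the sum of the inverse squared gaps between the best arm and the others.
One way to save time is to spread the pulls over $k$ machines, or \emph{players}.
\citet{hillel} proved that a single round of communication then gives a speed-up of about $\sqrt{k}$, and that more communication is needed to do better.
Another way is to run the program on a quantum computer, where about $\sqrt{H}$ pulls suffice \citep{wang}.

In this paper each of the $k$ players has a quantum computer.
As in the classical model, a player explores adaptively on her own, and the players exchange messages in a few rounds.
They now have one more resource: before seeing the arms, they may share an entangled state.

Can entanglement take the place of communication rounds?
There is reason to doubt it.
The one-round barrier arises because a player who has not heard from the others does not know which arms deserve her pulls, and entanglement cannot tell her.
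Indeed, we show that with ordinary rewards the barrier holds for entangled players too.
On the other hand, $K$ entangled players with quantum access to the same arm can estimate its mean $K$ times more precisely than one player, while independent players gain only $\sqrt{K}$.
The issue is how much of this gain remains when the players must first find the arms worth estimating.

We settle the question up to logarithmic factors.
With one round, the optimal speed-up over a single quantum player is $k^{1/4}$ without entanglement and $k^{1/3}$ with it.
The entangled players still send only one short classical message each.

With unlimited communication the advantage disappears, since both kinds of players achieve $\sqrt{k}$ and neither can do better.
We determine the whole trade-off in between.
The exponent of the speed-up falls short of $1/2$ by order $1/r$ after $r$ rounds without entanglement, and by order $2^{-r}$ with it.
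Thus entanglement reduces the number of rounds almost exponentially, although it does not improve the best achievable time.

\subsection{Related Work}

The collaborative model is due to \citet{hillel}.
\citet{tao} obtained a speed-up of $\tilde\Omega(k^{r/(r+1)})$ with $r$ communication rounds (which they count as $r+1$ rounds), and proved that a nearly linear speed-up needs $\Omega(\log k/\log\log k)$ rounds.
Later work treats the top $m$ arms \citep{kzz} and the total amount of communication \citep{kz}.
All of it concerns classical players.

Quantum best-arm identification has been studied for one player.
After the work of \citet{casale}, \citet{wang} showed that $\tilde\Theta(\sqrt{H})$ pulls are necessary and sufficient.
We use their oracle model and their algorithm.
\citet{buchholz} study weaker oracles, for which the quantum gain can vanish.

In the parallel query model, a single computer makes $k$ queries per step \citep{zalka,jeffery}.
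In our terms it communicates after every pull.
Parallel estimation with entangled states goes back to \citet{grover} and to quantum metrology \citep{glm}.
\citet{oshio} recently gave a nearly optimal version for amplitude estimation, which covers the estimation of one given arm.
We know of no earlier trade-off between rounds and time for quantum players who have to search for the arm.

Our algorithms combine known parts: the two-stage scheme of \citet{hillel}, the random partition and shrinking shortlist of \citet{tao}, and entangled estimation.
The main work is in the lower bounds.
These use a layered instance like that of \citet{tao}, the hybrid argument of \citet{bbbv}, and the inner-product argument of \citet{ambainis}.
The new step is an induction over rounds that handles players who are both locally adaptive and arbitrarily entangled.

\section{Problem Setup and Statement of Results}
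\label{sec:setup}

There are $k\ge2$ players and $n$ arms with means $p_1>p_2\ge\dots\ge p_n$ in $[0,1]$, presented in an unknown order.
Let $\Delta_i=p_1-p_i$ and $\Delta_i^\eps=\max\{\Delta_i,\eps\}$, and define the hardness parameters
\[
H=\sum_{i=2}^n\frac1{\Delta_i^2},\qquad H_\eps=\sum_{i=2}^n\frac1{(\Delta^\eps_i)^2}.
\]
An arm is $\eps$-best if $\Delta_i\le\eps$. When we seek such an arm, we allow $p_1=p_2$.

Unless stated otherwise, the arms are \emph{coherent}. This means that arm $i$ is a unitary $O_i$ with
\[
O_i\ket0\ket0=\sqrt{1-p_i}\,\ket0\ket{u_i}+\sqrt{p_i}\,\ket1\ket{v_i}
\]
for some unit vectors $u_i,v_i$.
A player pulls by applying $\sum_{i=0}^n\ket i\langle i|\otimes O_i$, or its inverse, to her own registers.
The first of these is her \emph{index register}. We put $O_0=I$, which allows idle and controlled pulls.
With \emph{classical} arms, a pull measures the index register and returns an independent sample of that arm's reward.

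At each of $T$ time steps every player pulls once. Between pulls she may perform any local quantum operation.
There are $r\ge1$ communication rounds, at time steps fixed in advance, with messages of any finite size.
At the end every player names an arm, and the protocol succeeds if they all name the best one.
The players share random bits and may keep quantum memory throughout. We compare three models.
\begin{description}
\item[Model $\mC$.] Messages are classical, and there is no prior entanglement.
\item[Model $\mQ$.] Messages are quantum, and there is no prior entanglement.
\item[Model $\mE$.] The players start from any shared state that does not depend on the arms. Messages may be quantum, although our algorithms use classical ones.
\end{description}
Let $T^*(k,r,h)$ be the least horizon $T$ such that, for every $n$, some protocol succeeds with probability at least $2/3$ on all $n$-armed instances with $H\le h$.
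The \emph{speed-up} is $\sqrt h/T^*$ for coherent arms and $h/T^*$ for classical arms.
The notation $\tO$, $\tilde\Theta$ hides polylogarithmic factors.

\subsection{Baseline approaches}

If each player runs the serial quantum algorithm alone, there is no speed-up.
Dividing the arms among the players and comparing the $k$ winners is no better in the worst case.
When $1/\Delta_2^2$ is comparable to $H$, estimating one winner to precision $\Delta_2$ already takes about $\sqrt H$ pulls.

Alternatively, entangled players can estimate every arm jointly.
This takes about $n/(k\Delta_2)$ steps, which can be as large as $H/k$.
It gives up the quantum search over arms, and for large $H$ it is slower than one player.
The same is true of the classical protocol of \citet{tao}, whose horizon is about $H/k^{r/(r+1)}$.

Finally, finding the best arm includes unstructured search.
Hence no amount of communication gives a speed-up beyond $O(\sqrt k)$ \citep{zalka}.

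\subsection{Our results}

Call the period before round $j$, and after round $j-1$, \emph{phase} $j$.
Put $c_j=2$ if the model lets the players be entangled during phase $j$, and $c_j=1$ otherwise.
Thus $c_j=1$ for all $j$ in model $\mC$, only for $j=1$ in model $\mQ$, and never in model $\mE$.
Define
\begin{equation}\label{eq:D}
D_0=1,\qquad D_j=1+c_jD_{j-1},\qquad
D=D_r=\begin{cases}r+1&\text{in model }\mC,\\ 3\cdot2^{r-1}-1&\text{in model }\mQ,\\ 2^{r+1}-1&\text{in model }\mE.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
In each of the three models, for all $r\ge1$ and $h\ge k\ge2$,
\[
T^*(k,r,h)=\tilde\Theta\Bigl(\sqrt{h/k}\cdot k^{1/(2D)}\Bigr).
\]
The hidden factors are polylogarithmic in $h$ and do not depend on $r$.
\end{theorem}

\begin{corollary}\label{cor:rounds}
Let $k\le h\le k^{O(1)}$, and let $b$ be a sufficiently large constant.
The least $r$ with $T^*(k,r,h)\le\sqrt{h/k}\,\log^b k$ is $\Theta(\log k/\log\log k)$ in model $\mC$, and $(1+o(1))\log_2\log k$ in models $\mQ$ and $\mE$.
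\end{corollary}

The upper bound extends to $\eps$-best arms, with $H_\eps$ in place of $H$ (Theorem~\ref{thm:pac}).
For classical arms and fixed $r$, the algorithm of \citet{tao} remains optimal up to logarithmic factors in all three models.

\begin{theorem}\label{thm:classical}
With classical arms, $T^*(k,r,h)=\Omega\bigl(4^{-r}r^{-1}\,h/k^{r/(r+1)}\bigr)$ even in model $\mE$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||l|c|c|c}
\hline
\textsc{Arms}&\textsc{Model}&$r=1$&$r=2$&\textsc{General} $r$\\
\hline\hline
Classical&any&$k^{1/2}$&$k^{2/3}$&$k^{r/(r+1)}$\\
\hline
Coherent&$\mC$: classical messages&$k^{1/4}$&$k^{1/3}$&$k^{r/(2r+2)}$\\
&$\mQ$: quantum messages&$k^{1/4}$&$k^{2/5}$&$k^{(3\cdot2^{r-1}-2)/(3\cdot2^r-2)}$\\
&$\mE$: prior entanglement&$k^{1/3}$&$k^{3/7}$&$k^{(2^r-1)/(2^{r+1}-1)}$\\
\hline
\end{tabular}
\caption{Optimal speed-up over one player with the same access to the arms, up to logarithmic factors. In the first row $r$ is fixed, and the algorithms are those of \citet{hillel} and \citet{tao}.}
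\end{table}

The algorithms and the lower bounds use the same parameters,
\begin{equation}\label{eq:params}
w=k^{1/D},\qquad m_j=\lfloor k/w^{D_j}\rfloor\quad(0\le j\le r),\qquad K_j=\lfloor w^{D_{j-1}}\rfloor\quad(1\le j\le r).
\end{equation}
Note that $m_r=1$ and $m_{j-1}K_j\le k$.
In the algorithms, local search leaves at most $m_0$ candidates.
In phase $j$ each candidate is estimated by a team of $K_j$ players, and round $j$ keeps the best $m_j$.
A shorter list allows larger teams, and these shorten the list further.
The squared error of a team falls as $K_j^{-c_j}$, which leads to the recursion~\eqref{eq:D}.

In the lower bounds, the best arm hides among $m_{j-1}$ slightly worse arms during phase $j$.
No single player can tell it from them, and entanglement does not change how often she pulls it.
It therefore receives too few pulls to stand out from the next group, of $m_j$ arms.

\section{One Communication Round}
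\label{sec:one}

We give the one-round algorithm in Section~\ref{sec:alg}, its PAC version in Section~\ref{sec:pac}, and the lower bound in Section~\ref{sec:lb}.
The lemmas are stated for general $r$, since Section~\ref{sec:multi} uses them again.

The algorithms rely on two known subroutines.
\begin{description}
\item[Serial exploration] \citep[Theorem 4]{wang}.
There is an algorithm $\mathcal A(S,\delta)$ with the following guarantee.
If the set $S$ of arms has a unique best arm and hardness $H_S$, then with probability at least $1-\delta$ it returns that arm within
\begin{equation}\label{eq:serial}
\cA\sqrt{H_S}\,\log^{\cA}(2H_S/\delta)
\end{equation}
pulls, where $\cA$ is a constant.
(Their logarithms involve $|S|$ and the smallest gap, both of which are controlled by $H_S$. A singleton needs no pulls.)
\item[Phase gates] (\citealp[Section 4.2]{gaw}; see also \citealp[Lemma 1]{oshio}).
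Given an arm $i$ and an integer $s\ge1$, a player can apply $\mathrm{diag}(1,e^{\ii sp_i})$ to a qubit, with error $\zeta$ in operator norm, using $O(s\log(2s/\zeta))$ pulls.
\end{description}

\subsection{Best-arm Identification Algorithm}
\label{sec:alg}

Entangled estimation requires a whole team to work on the same arm, and the team cannot discuss which arm that is.
We therefore give all its members the same random set of arms.
Each member searches the set alone, and then proceeds as though her teammates had found the same arm.
The messages reveal whether they did.

\begin{algorithm}[H]
\caption{\textsc{One-Round Teams}}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE an integer $t\ge1$, which sets the horizon
\STATE using the shared bits, put each arm independently in a uniformly random one of $m_0$ cells
\STATE give each nonempty cell its own team of $K_1$ players
\FOR{each player in a team}
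\STATE \textsc{Explore}: run $\mathcal A(\text{her cell},1/(10k))$ for at most $\cA t\log^{\cA}(20kt^2)$ pulls; if it returns no arm of the cell, take an arbitrary one
\STATE \textsc{Estimate}: on this arm, perform her part of the protocol of Lemma~\ref{lem:team} with parameters $(K_1,c_1,t,1/(10rk))$
\STATE broadcast the arm and the message of that protocol
\ENDFOR
\STATE let $S_0$ be the set of arms on which some team is unanimous
\RETURN the set $S_1$ of the $m_1$ arms of $S_0$ with the highest estimates (all of $S_0$ if it has fewer)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $r=1$, and suppose that
\begin{equation}\label{eq:t}
t\ge20\sqrt{Hw/k}.
\end{equation}
Then Algorithm~\ref{alg:one} returns the best arm with probability at least $3/4$.
Its horizon is $\tO(t)$, and each player sends $\tO(1)$ classical bits.
Thus for $H\ge k$ a horizon of $\tO(\sqrt H/k^{1/4})$ suffices in model $\mC$, and $\tO(\sqrt H/k^{1/3})$ suffices in model $\mE$.
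\end{theorem}

We start with the estimation protocol.
Its entangled case is essentially that of \citet{oshio}, and the use of doubling scales is due to \citet{kitaev}.
We include a proof of the high-probability form that we need.

\begin{lemma}\label{lem:team}
Let $K,t\ge1$ be integers, $c\in\{1,2\}$ and $\delta\in(0,1/2)$.
There is a protocol with parameters $(K,c,t,\delta)$ by which $K$ players who hold the same arm, of mean $p$, obtain an estimate $\hat p$ with
\[
\Pr\bigl[\,|\hat p-p|\le\pi/(tK^{c/2})\,\bigr]\ge1-\delta.
\]
Each player makes $t\cdot\mathrm{polylog}(Kt/\delta)$ pulls and then broadcasts $\mathrm{polylog}(Kt/\delta)$ bits.
For $c=2$ the protocol uses shared copies of $(\ket0^{\otimes K}+\ket1^{\otimes K})/\sqrt2$. For $c=1$ it uses no entanglement.
\end{lemma}

\begin{proof}
Let $s_{\max}$ be the largest power of two not exceeding $tK^{c-1}$.
Put $L=1+\log_2s_{\max}$ and $\kappa=\frac12K^{c/2-1}$.
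Assume first that phase gates are exact.
For each $s\in\{1,2,4,\dots,s_{\max}\}$ and $\alpha\in\{0,-\pi/2\}$, the following experiment produces random signs of mean $\cos(sp+\alpha)$.

If $c=1$, each player prepares $(\ket0+e^{\ii(sp+\alpha)}\ket1)/\sqrt2$ and measures it in the basis $\ket\pm$.
This gives $K$ independent signs.
If $c=2$, write $s=s_1+\dots+s_K$ with integers $0\le s_q\le t$.
Player $q$ applies the phase $s_qp$ to her qubit of a shared state, the first player adds the phase $\alpha$, and all measure in the basis $\ket\pm$.
The product of the outcomes is one sign with the required mean.

Repeat each experiment $M=\lceil16\ln(8L/\delta)\rceil$ times, obtaining $M/(4\kappa^2)$ independent signs in either case.
By Hoeffding's inequality, their average has error more than $\kappa/\sqrt2$ with probability at most $2e^{-M/16}\le\delta/(4L)$.
So with probability at least $1-\delta/2$ the broadcast outcomes give numbers $z_s$ with $|z_s-e^{\ii sp}|\le\kappa$ for all $s$.
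Let $\hat p$ be any point of $[0,1]$ with $|z_s-e^{\ii s\hat p}|\le\kappa$ for all $s$, or $0$ if there is none.

On this event, $y=\hat p-p$ satisfies $|e^{\ii sy}-1|\le2\kappa\le1$ for all $s$.
We claim that $|sy|\le\pi/3$ at every scale.
This holds for $s=1$.
If it holds for $s<s_{\max}$, then $|2sy|\le2\pi/3$, and $|e^{2\ii sy}-1|\le1$ forces $|2sy|\le\pi/3$.
Hence $|s_{\max}y|\le\frac\pi2|e^{\ii s_{\max}y}-1|\le\pi\kappa$.
Since $s_{\max}>tK^{c-1}/2$, this is the stated precision.

Finally, there are at most $2LMK$ phase gates.
Implementing each with error $\delta/(4LMK)$ changes the failure probability by at most $\delta/2$.
\end{proof}

The next lemma shows that the team of the best arm agrees.

\begin{lemma}\label{lem:explore}
If \eqref{eq:t} holds, then $S_0$ contains the best arm with probability at least $1-\frac1{200}-\frac1{10}$.
\end{lemma}

\begin{proof}
Every other arm joins the cell of the best arm with probability $1/m_0$.
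So the expected hardness of that cell is $H/m_0\le2Hw/k\le t^2/200$.
By Markov's inequality, it exceeds $t^2$ with probability at most $1/200$.
Otherwise, by \eqref{eq:serial}, each of the at most $k$ members of the team finds the best arm with probability at least $1-1/(10k)$.
\end{proof}

The last lemma shows that the estimates are precise enough.

\begin{lemma}\label{lem:select}
Assume \eqref{eq:t}, and let $1\le j\le r$.
Suppose that a set of arms contains the best arm, and that each of its means is estimated within $\pi/(tK_j^{c_j/2})$.
Then the best arm is among the $m_j$ arms with the highest estimates, however ties are broken.
\end{lemma}

\begin{proof}
We have $K_j\ge w^{D_{j-1}}/2$, $c_jD_{j-1}=D_j-1$ and $k/w^{D_j}\le2m_j$. So the error is at most
\[
\frac{2\pi\sqrt w}{t\,w^{D_j/2}}\le\frac\pi{10}\sqrt{\frac{k}{Hw^{D_j}}}\le\frac{\pi\sqrt2}{10}\sqrt{\frac{m_j}H}<\frac12\sqrt{\frac{m_j}H}.
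\]
Any other arm whose estimate is at least that of the best arm therefore has $1/\Delta_i^2>H/m_j$.
There are fewer than $m_j$ such arms.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:one})]
The \textsc{Explore} stage does not touch the shared entangled states.
Conditioned on its outcomes, every unanimous team runs the protocol of Lemma~\ref{lem:team} on one arm.
There are at most $k$ teams, so with probability at least $9/10$ all arms of $S_0$ are estimated to the precision of that lemma.
By Lemmas~\ref{lem:explore} and~\ref{lem:select}, $S_1$ contains the best arm with probability at least $1-\frac1{200}-\frac2{10}>\frac34$.
For $r=1$ we have $m_1=1$, and $\sqrt{w/k}$ equals $k^{-1/4}$ in model $\mC$ and $k^{-1/3}$ in model $\mE$.
\end{proof}

Running $O(\log(1/\delta))$ copies side by side and taking the majority raises the success probability to $1-\delta$, with no extra round.

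\subsection{PAC Algorithm}
\label{sec:pac}

When several arms are $\eps$-best, teammates may find different ones.
We avoid this by perturbing the means with shared randomness.
The idea is that of the isolation lemma \citep{mvv}, and the calculation with exponential variables is as in \citet{kv}.

\begin{theorem}\label{thm:pac}
Let $0<\eps\le1$.
Suppose that a protocol finds the best arm with probability at least $3/4$ whenever $H\le h$.
Then a protocol with the same resources finds a common $\eps$-best arm with probability at least $2/3$ whenever $(200\ln(50n))^2H_\eps\le h$.
\end{theorem}

\begin{proof}
Let $\sigma=\eps/\ln(50n)$.
Draw shared independent exponential variables $\xi_i$ of mean $\sigma$, and put $Y_i=p_i+\xi_i$.
Run the protocol on arms with means $(p_i+\min\{\xi_i,\eps\})/2$.
A pull of these arms takes one original pull: controlled on a qubit in state $\ket+$, either pull arm $i$ or rotate the reward qubit by a known angle.

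With probability at least $49/50$, all $\xi_i$ are at most $\eps$.
Also, $\Pr[\xi_i>y+\sigma/50]\ge e^{-1/50}\Pr[\xi_i>y]$ for every real $y$.
Apply this with $y=\max_{i'\ne i}Y_{i'}-p_i$, conditionally on the other variables, and sum over $i$.
It follows that with probability at least $e^{-1/50}\ge49/50$, the largest value $Y_{i^*}$ exceeds all others by $\sigma/50$.

Suppose both events occur.
Then $p_{i^*}\ge Y_{i^*}-\eps\ge p_1-\eps$, so $i^*$ is $\eps$-best.
For $i\ne i^*$, considering the cases $\Delta_i\le2\eps$ and $\Delta_i>2\eps$ gives
\[
Y_{i^*}-Y_i\ge\max\{\sigma/50,\ \Delta_i-\eps\}\ge\frac{\Delta_i^\eps}{100\ln(50n)}.
\]
Since $\Delta^\eps_{i^*}=\Delta^\eps_1=\eps$, the new instance has hardness at most $(200\ln(50n))^2H_\eps$.
The protocol thus returns $i^*$ with probability at least $\frac{24}{25}\cdot\frac34>\frac23$.
\end{proof}

\subsection{Lower Bound}
\label{sec:lb}

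Both exponents of Theorem~\ref{thm:one} are optimal, wherever the round is placed.

\begin{theorem}\label{thm:lb1}
We have $T^*(k,1,h)=\Omega(\sqrt h/k^{1/4})$ in models $\mC$ and $\mQ$, and $T^*(k,1,h)=\Omega(\sqrt h/k^{1/3})$ in model $\mE$.
\end{theorem}

\paragraph{The instance.}
Fix a horizon $T\ge1$ and a number $0<\eta\le1/8$. Put
\begin{equation}\label{eq:gamma}
\gamma_\ell=\frac\eta T\,w^{-(D_\ell-1)/2}\quad(0\le\ell\le r),\qquad\gamma_{r+1}=0.
\end{equation}
Each arm is a rotation of the reward qubit by an angle $\theta$, and so has mean $\sin^2\theta$.
For each $0\le\ell\le r$ there are $m_\ell$ arms of angle $\pi/4-\gamma_\ell$.
There is one further arm, $a$.
In \emph{world} $\ell$, for $0\le\ell\le r+1$, the angle of $a$ is $\pi/4-\gamma_\ell$.
The arms are labeled by a uniformly random permutation, the same in all worlds, and $\E$ denotes the average over this labeling.

The hard instance is world $\star:=r+1$. The other worlds serve only for comparison.
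In world $\star$ the arm $a$ is the unique best arm, and the gaps are $\frac12\sin2\gamma_\ell\ge\gamma_\ell/\sqrt2$. Hence
\[
H\le2\sum_{\ell=0}^r\frac{m_\ell}{\gamma_\ell^2}\le\frac{2(r+1)T^2k}{\eta^2w}.
\]
Suppose we show that, for every $T$, every protocol of horizon $T$ has average success probability below $2/3$ in world $\star$.
Then for $T=T^*(k,r,h)$ this instance must have $H>h$, so
\begin{equation}\label{eq:conclude}
T^*(k,r,h)\ge\frac{\eta}{\sqrt{2(r+1)}}\,\sqrt{h/k}\cdot k^{1/(2D)}.
\end{equation}

\paragraph{The protocol.}
We allow every player $T$ pulls in each phase, and $T$ more after the last round. We examine only the first player's answer.
Since we bound an average, we may fix the shared random bits.
We purify all states and measurements.
The initial state is then a unit vector, and in models $\mC$ and $\mQ$ it is a product over the players.
A phase is an isometry $U=\bigotimes_qU_q$, where $U_q$ alternates the $T$ pulls of player $q$ with isometries that do not depend on the arms.
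A round is an isometry on all registers that does not depend on the arms.
We write $U^\ell$ for a phase run in world $\ell$.

We compare vectors up to a phase, using the pseudometric
\[
d(\phi,\psi)=\min_{\alpha\in\mathbb R}\|\phi-e^{\ii\alpha}\psi\|=\bigl(\|\phi\|^2+\|\psi\|^2-2|\ip\phi\psi|\bigr)^{1/2}.
\]
For unit vectors, it bounds the difference in the probability of any event.

\paragraph{Query mass.}
Let $\Pi_q$ project the index register of player $q$ onto $\ket a$.
Run her circuit alone on a vector $\psi$, and let $\psi_\tau$ be the vector just before her $\tau$th pull.
The \emph{mass} on $a$ is
\[
N_q(\psi)=\sum_{\tau=1}^T\|\Pi_q\psi_\tau\|^2,\qquad N(\psi)=\sum_{q=1}^kN_q(\psi).
\]
We write $N^\ell$ for the mass in world $\ell$.
The function $\sqrt{N_q}$ is a seminorm, bounded by $\sqrt T\|\psi\|$.
It does not change if the other players first apply isometries to their own registers, however entangled $\psi$ is.

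Let $V,V'$ be a pull of player $q$ in two worlds where the angles of $a$ differ by at most $\gamma$.
Both commute with $\Pi_q$, they agree on its kernel, and $\|V-V'\|\le\gamma$. Therefore
\begin{equation}\label{eq:pull}
|\ip{V\phi}{V'\psi}-\ip\phi\psi|\le\gamma\,\|\Pi_q\phi\|\,\|\Pi_q\psi\|.
\end{equation}

The first lemma compares a whole phase in two worlds.
Part (b) says that local adaptivity cannot steer many more pulls to $a$.
Its hypothesis involves $T$ rather than $kT$, so it applies even when the players jointly could tell the two worlds apart.

\begin{lemma}\label{lem:phase}
Let $U,U'$ be the same phase in two worlds where the angles of $a$ differ by at most $\gamma\le1/(8T)$, and let $N,N'$ be the masses.
For every vector $\psi$:
\begin{enumerate}
\item[(a)] $\|U\psi-U'\psi\|^2\le\gamma\,(N(\psi)+N'(\psi))$;
\item[(b)] $N'_q(\psi)\le4N_q(\psi)$ for every player $q$;
\item[(c)] if $\psi$ is a product over the players, then $d(U\psi,U'\psi)^2\le\gamma^2\,T\,N(\psi)$.
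\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run the players one after another, and follow the inner product of the two evolving vectors.
It starts at $\|\psi\|^2$ and changes only at pulls.
The earlier players do not affect the mass of player $q$.
So by \eqref{eq:pull}, her $\tau$th pull changes the inner product by at most $\frac\gamma2(\|\Pi_q\psi_\tau\|^2+\|\Pi_q\psi'_\tau\|^2)$.
Sum over $q$ and $\tau$, and use $\|U\psi-U'\psi\|^2=2\|\psi\|^2-2\,\mathrm{Re}\ip{U\psi}{U'\psi}$.

(b) We may assume $N_q'\ge N_q$.
The argument for (a), applied to the first $\tau-1$ pulls of player $q$ alone, gives $\|\psi_\tau-\psi'_\tau\|^2\le2\gamma N'_q$.
By the triangle inequality,
\[
\sqrt{N_q'}\le\sqrt{N_q}+\Bigl(\sum_\tau\|\psi_\tau-\psi'_\tau\|^2\Bigr)^{1/2}\le\sqrt{N_q}+\sqrt{2\gamma TN_q'}\le\sqrt{N_q}+\tfrac12\sqrt{N_q'}.
\]

(c) By scaling, take $\psi=\bigotimes_q\psi^{(q)}$ with unit factors.
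Replacing the pulls of player $q$ one at a time, starting from the last, gives
\[
\|U_q\psi^{(q)}-U'_q\psi^{(q)}\|\le\gamma\sum_\tau\|\Pi_q\psi_\tau\|\le\gamma\sqrt{TN_q(\psi)}.
\]
With $f_q=|\ip{U_q\psi^{(q)}}{U_q'\psi^{(q)}}|$, we conclude that
\[
d(U\psi,U'\psi)^2=2\Bigl(1-\prod_qf_q\Bigr)\le\sum_q2(1-f_q)\le\gamma^2TN(\psi).\qedhere
\]
\end{proof}

Since $\gamma_0=\eta/T$, the lemma applies to any two of our worlds.
We next use the symmetry of the comparison worlds.

\begin{lemma}\label{lem:sym}
Let $1\le j\le r$, and let $\Phi$ be the state at the start of phase $j$ in world $j-1$. Then for this phase
\begin{equation}\label{eq:mass}
\E\,N^{j-1}(\Phi)\le T\,w^{D_{j-1}}.
\end{equation}
If $c_j=2$ or $j=1$, then also $\E\,d(U^\ell\Phi,U^{\ell'}\Phi)^2\le8\eta$ for all $\ell,\ell'\ge j$.
\end{lemma}

\begin{proof}
Condition on the list of angles of the labeled arms in world $j-1$.
This determines the entire evolution in that world, and leaves the label of $a$ uniform among $m_{j-1}+1$ labels.
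The masses on all labels sum to at most $kT$.
So $\E N^{j-1}(\Phi)\le kT/(m_{j-1}+1)\le Tw^{D_{j-1}}$.

By Lemma~\ref{lem:phase}(b), $\E N^\ell(\Phi)\le4Tw^{D_{j-1}}$ for every $\ell$.
The angles of $a$ in worlds $\ell,\ell'\ge j$ differ by at most $\gamma_j$.
If $c_j=2$, then $\gamma_j=\eta/(Tw^{D_{j-1}})$, and part (a) gives the bound $8\eta$.
If $j=1$ and $c_1=1$, then $\Phi$ is a product and $\gamma_1^2=\eta^2/(T^2w)$, and part (c) gives $4\eta^2\le8\eta$.
\end{proof}

Write $\Psi_j^\ell$ for the state after round $j$ in world $\ell$.

\begin{lemma}\label{lem:end}
The average success probability in world $\star$ is at most $\frac12+\E\,d(\Psi_r^r,\Psi_r^\star)+\sqrt{2\eta}$.
\end{lemma}

\begin{proof}
In world $r$ another arm has the same angle as $a$, so the first player names $a$ with average probability at most $1/2$.
After the last round, only her own pulls affect her answer.
By Lemma~\ref{lem:phase}(a) for one player, they increase the distance between the two worlds by at most $\sqrt{2T\gamma_r}\le\sqrt{2\eta}$.
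\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lb1})]
Take $r=1$ and $\eta=1/1600$.
All worlds start from the same state, and the round preserves $d$.
By Lemmas~\ref{lem:sym} and~\ref{lem:end}, the success probability is at most $\frac12+\sqrt{8\eta}+\sqrt{2\eta}<\frac23$.
Now apply \eqref{eq:conclude}, with $D=2$ in models $\mC$ and $\mQ$ and $D=3$ in model $\mE$.
\end{proof}

\section{Multiple Communication Rounds}
\label{sec:multi}

We now prove the results of Section~\ref{sec:setup} for every $r$.

\subsection{Algorithm}

After the first round the candidates are known to everyone, so the later teams need no search.

\begin{algorithm}[H]
\caption{\textsc{Multi-Round Teams}}\label{alg:multi}
\begin{algorithmic}[1]
\REQUIRE integers $t,r\ge1$
\STATE obtain $S_1$ from Algorithm~\ref{alg:one}, with the parameters \eqref{eq:params} for $r$ rounds
\FOR{$j=2$ to $r$}
\STATE give each arm of $S_{j-1}$ its own team of $K_j$ players
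\STATE each team runs the protocol of Lemma~\ref{lem:team} with parameters $(K_j,c_j,t,1/(10rk))$
\STATE let $S_j$ be the $m_j$ arms of $S_{j-1}$ with the highest new estimates (all of $S_{j-1}$ if it has fewer)
\ENDFOR
\RETURN the arm in $S_r$, or an arbitrary arm if $S_r$ is empty
\end{algorithmic}
\end{algorithm}

The teams are consecutive blocks of players, fixed in advance.
In model $\mQ$, the first member of each later team prepares its entangled states and distributes them in round $1$.

\begin{theorem}\label{thm:multi}
If \eqref{eq:t} holds, Algorithm~\ref{alg:multi} returns the best arm with probability at least $3/4$.
It uses $r$ rounds and has horizon $rt\cdot\mathrm{polylog}(rkt)$.
\end{theorem}

\begin{proof}
At most $rk$ estimates are used.
Each fails with probability at most $1/(10rk)$, conditionally on the past.
If none fails and $S_0$ contains the best arm, then by Lemma~\ref{lem:select} so do $S_1,\dots,S_r$.
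By Lemma~\ref{lem:explore}, this happens with probability at least $1-\frac1{200}-\frac2{10}$.
\end{proof}

\subsection{Lower Bound for Entangled Players}

\begin{theorem}\label{thm:lbE}
In models $\mQ$ and $\mE$, $T^*(k,r,h)=\Omega\bigl(4^{-r}r^{-1/2}\sqrt{h/k}\cdot k^{1/(2D)}\bigr)$.
\end{theorem}

\begin{proof}
We show that after $j$ rounds the worlds $j,\dots,r+1$ are still close to each other. Let
\[
\rho_j=\max_{\ell,\ell'\ge j}\bigl(\E\,d(\Psi_j^\ell,\Psi_j^{\ell'})^2\bigr)^{1/2},
\]
so that $\rho_0=0$.
Consider phase $j$, and put $\Phi=\Psi_{j-1}^{j-1}$.
Isometries preserve $d$, so for $\ell,\ell'\ge j$,
\[
d(\Psi_j^\ell,\Psi_j^{\ell'})\le d(\Psi_{j-1}^\ell,\Phi)+d(U^\ell\Phi,U^{\ell'}\Phi)+d(\Phi,\Psi_{j-1}^{\ell'}).
\]
Lemma~\ref{lem:sym} and Minkowski's inequality give $\rho_j\le2\rho_{j-1}+\sqrt{8\eta}$.
Hence $\rho_r\le(2^r-1)\sqrt{8\eta}$.
By Lemma~\ref{lem:end}, the success probability is at most $\frac12+2^r\sqrt{8\eta}$.
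This is below $2/3$ for $\eta=4^{-r}/400$, and \eqref{eq:conclude} completes the proof.
\end{proof}

The same induction applies to classical arms.

\begin{proof}[Proof (of Theorem~\ref{thm:classical})]
A classical pull of Bernoulli arms with means $\sin^2\theta_i$ is purified by the isometry
\[
V:\ket i\mapsto\ket i\bigl(\cos\theta_i\,\ket0\ket{i,0}+\sin\theta_i\,\ket1\ket{i,1}\bigr),
\]
where the last two registers are fresh and the last one is never used again.
If the angle of $a$ changes by $\gamma$, then $V^\dagger V'=I-(1-\cos\gamma)\Pi_q$.
So \eqref{eq:pull} holds with $\gamma^2$ in place of $\gamma$.
Parts (a) and (b) of Lemma~\ref{lem:phase} use only \eqref{eq:pull}.
They therefore hold with $\gamma^2$ in place of $\gamma$, in both hypothesis and conclusion.

Build the instance with $D_\ell=\ell+1$ and $w=k^{1/(r+1)}$, and replace \eqref{eq:gamma} by $\gamma_\ell^2=\eta/(Tw^\ell)$ for $0\le\ell\le r$.
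The bound \eqref{eq:mass} is now $Tw^j$.
Parts (a) and (b) then give $\E\,d(U^\ell\Phi,U^{\ell'}\Phi)^2\le8\gamma_j^2Tw^j=8\eta$ in every phase, with no assumption on $\Phi$.
Lemma~\ref{lem:end} holds because $2T\gamma_r^2\le2\eta$.
By the proof of Theorem~\ref{thm:lbE}, the success probability is below $2/3$ for $\eta=4^{-r}/400$.
The instance has $H\le2\sum_\ell m_\ell/\gamma_\ell^2\le2(r+1)kT/(\eta w)$.
Therefore $T^*\ge\eta hw/(2(r+1)k)$.
\end{proof}

\subsection{Lower Bound for Unentangled Players}

The last induction doubles the distance in each round.
That is affordable for $\log\log k$ rounds, but in model $\mC$ we must handle up to $\log k$ rounds.
Here the product structure lets us make the errors add.

\begin{theorem}\label{thm:lbC}
In model $\mC$, $T^*(k,r,h)=\Omega\bigl(r^{-5/2}\sqrt{h/k}\cdot k^{1/(2r+2)}\bigr)$.
\end{theorem}

We use the instance of Section~\ref{sec:lb}, for which now $D_{j-1}=j$ and $\gamma_j^2=\eta^2/(T^2w^j)$.
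We keep the messages classical and purify everything else locally.
The state after round $j$ is then a family $\Psi_j^\ell=(\Psi_j^\ell(x))_x$ indexed by the transcripts $x$ of the first $j$ rounds.
Each $\Psi_j^\ell(x)$ is a product vector, and its squared norm is the probability of $x$.

A phase acts on component $x$ by local circuits that may depend on $x$. We write $N_x^\ell$ for their mass.
The proof of \eqref{eq:mass} gives
\begin{equation}\label{eq:massC}
\E\sum_xN_x^{j-1}\bigl(\Psi_{j-1}^{j-1}(x)\bigr)\le Tw^j.
\end{equation}
A round splits a component $\psi$ into components $M_y\psi$, one for each tuple $y$ of messages.
Each $M_y$ is a tensor product of local operators that do not depend on the arms, and $\sum_yM_y^\dagger M_y=I$.

For families, put $d(\Psi,\Psi')^2=\sum_xd(\Psi(x),\Psi'(x))^2$.
This is a pseudometric.
It does not increase when the same components are deleted from both families.
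It also does not increase in a round, because $\sum_y|\ip{M_y\phi}{M_y\psi}|\ge|\ip\phi\psi|$.

Let $B=2000r$ and $\eta=1/(2000r^2)$, and put $\rho=r\eta\sqrt B=1/\sqrt{2000r}$.
Given the labeling, call a transcript $x$ of $j-1$ rounds, where $1\le j\le r$, \emph{heavy} if
\[
N_x^\star\bigl(\Psi_{j-1}^\star(x)\bigr)>BTw^j\,\|\Psi_{j-1}^\star(x)\|^2.
\]
Call a transcript \emph{live} if none of its proper prefixes is heavy.
These sets are defined through world $\star$, and we use the same sets in all worlds.
Let $\tilde\Psi_j^\ell$ be the restriction of $\Psi_j^\ell$ to live transcripts.

The first lemma says that the worlds stay close on live transcripts.
The second says that a transcript rarely stops being live.

\begin{lemma}\label{lem:live}
For every labeling, every $0\le j\le r$ and every $\ell\ge j$, we have $d(\tilde\Psi_j^\ell,\tilde\Psi_j^\star)\le j\eta\sqrt B\le\rho$.
\end{lemma}

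\begin{lemma}\label{lem:heavy}
Let $1\le j\le r$.
In world $\star$, the transcript of the first $j-1$ rounds is both live and heavy with average probability at most $4\rho^2+64/B$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:lbC})]
By Lemma~\ref{lem:heavy}, the final transcript in world $\star$ fails to be live with probability at most $r(4\rho^2+64/B)=0.034$.

On live transcripts, worlds $r$ and $\star$ are at distance at most $\rho$ after round $r$.
As in Lemma~\ref{lem:end}, the first player's remaining pulls add at most $\sqrt{2\eta}$.
Choose the best phase in each component, and view the two families as vectors of norm at most one in a direct sum.
The squared norms of their projections onto any subspace differ by at most twice their distance.
So the probability that the transcript is live and the answer is $a$ differs between the two worlds by at most $2(\rho+\sqrt{2\eta})<0.11$.
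In world $r$ its average is at most $1/2$.

The success probability in world $\star$ is thus at most $0.5+0.11+0.034<2/3$, and \eqref{eq:conclude} applies.
\end{proof}

\subsubsection{Proofs of Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:live})]
We use induction on $j$. The case $j=0$ is trivial.
Let $X^\ell$ be $\tilde\Psi_{j-1}^\ell$ with its heavy components deleted.
Phase $j$ and round $j$ turn $X^\ell$ into $\tilde\Psi_j^\ell$. Therefore
\[
d(\tilde\Psi_j^\ell,\tilde\Psi_j^\star)\le d(U^\ell X^\ell,U^\star X^\star)\le d(X^\ell,X^\star)+d(U^\ell X^\star,U^\star X^\star).
\]
The first term is at most $(j-1)\eta\sqrt B$ by induction.
For the second, apply Lemma~\ref{lem:phase}(c) to each component, with the mass of world $\star$.
No component is heavy, and their squared norms sum to at most one.
So the square of the second term is at most $\gamma_j^2T\cdot BTw^j=\eta^2B$.
\end{proof}

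\begin{proof}[Proof (of Lemma~\ref{lem:heavy})]
Fix the labeling and a heavy transcript $x$.
Put $\psi=\Psi_{j-1}^\star(x)$, which is nonzero, $\phi=\Psi_{j-1}^{j-1}(x)$, and $\Lambda=BTw^j$.
We claim that
\begin{equation}\label{eq:claim}
\|\psi\|^2\le4\,d(\phi,\psi)^2+\frac{64}\Lambda\,N_x^{j-1}(\phi).
\end{equation}
Summing \eqref{eq:claim} over the live heavy transcripts and averaging proves the lemma, by Lemma~\ref{lem:live} and \eqref{eq:massC}.

To prove the claim, we may assume $d(\phi,\psi)<\|\psi\|/2$.
Then $\|\phi\|>\|\psi\|/2$.
Moreover, $\psi$ is within $\|\psi\|/2$ of the line spanned by $\phi$, so the normalized vectors satisfy $|\ip{\hat\phi}{\hat\psi}|\ge\sqrt3/2$.
Up to global phases, write them as $\bigotimes_q\phi^{(q)}$ and $\bigotimes_q\psi^{(q)}$, with unit factors and $f_q=\ip{\phi^{(q)}}{\psi^{(q)}}>0$.
Then
\[
\sum_q\|\phi^{(q)}-\psi^{(q)}\|^2=\sum_q2(1-f_q)\le-2\ln\prod_qf_q\le\ln\tfrac43<0.3.
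\]
On a product of unit vectors, the mass of player $q$ depends only on her own factor.
Its square root is a seminorm of that factor, bounded by $\sqrt T$ times the norm.
Together with Lemma~\ref{lem:phase}(b), this gives
\[
\Lambda<N_x^\star(\hat\psi)\le4N_x^{j-1}(\hat\psi)\le8N_x^{j-1}(\hat\phi)+8T\cdot0.3.
\]
Since $\Lambda\ge5T$, we get $N_x^{j-1}(\hat\phi)\ge\Lambda/16$.
Hence $N_x^{j-1}(\phi)\ge\Lambda\|\psi\|^2/64$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{The Trade-off}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
Note that $k^{1/(2D)}\le\sqrt2$ whenever $D\ge\log_2k$.
For the upper bound we may therefore assume $r\le\lceil\log_2k\rceil$, leaving any further rounds unused.
Then Theorem~\ref{thm:multi} with $t=\lceil20\sqrt{hw/k}\,\rceil$ gives the result.

For the lower bound, we first recall why $T^*=\Omega(\sqrt{h/k})$ for every $r$ \citep{zalka}.
Take $n=\lfloor h\rfloor+1\ge3$ arms.
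One of them, with a random label $a$, is a rotation by $\pi/2$, and the others are the identity. Then $H=n-1\le h$.
Compare this with the run in which all arms are the identity.
At each time step of that run, the part of the state in which some index register holds $a$ has expected squared norm at most $k/n$.
By the hybrid argument, the final states are at expected distance at most $2T\sqrt{k/n}$.
So $\frac23\le\frac1n+2T\sqrt{k/n}$, and $T\ge\frac16\sqrt{h/k}$.

This settles the case $D\ge\log_2k$.
Otherwise $r<\log_2k$ in model $\mC$, and $2^r\le D<\log_2k$ in models $\mQ$ and $\mE$.
Theorems~\ref{thm:lbC} and~\ref{thm:lbE} then give the lower bound with a loss of $O(\log^{5/2}k)$.
\end{proof}

\begin{proof}[Proof (of Corollary~\ref{cor:rounds})]
Let $k$ be large.
By Theorem~\ref{thm:main} and its proof, the target horizon is achievable if $k^{1/(2D)}\le\log k$, and is not achievable if $k^{1/(2D)}\ge\log^{b+3}k$.
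Since $D_j\le3D_{j-1}$, the least sufficient $r$ has $D=\Theta(\log k/\log\log k)$.
Now solve \eqref{eq:D} for $r$.
\end{proof}

\section{Conclusions and Further Research}

We have determined, up to logarithmic factors, the worst-case time that $k$ quantum players need to find the best coherent arm in any given number of rounds.
Entanglement improves the exponent of the speed-up for every fixed number of rounds, and it leaves the limit unchanged.
It takes $2^{r+1}-2$ rounds of classical messages to match the exponent that entangled players reach in $r$ rounds.
With classical arms, entanglement does not improve the exponent for any fixed $r$.

Our lower bounds are for the oracle model of \citet{wang}.
A stronger model lets the players choose the random seed of the simulator.
Our algorithms still apply there, but unentangled players could then correlate their errors by using common seeds.
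We do not know whether Theorem~\ref{thm:lbC} survives.

Our algorithms also take the horizon as input and assume noiseless shared states.
It would be interesting to know how many rounds entanglement saves when the players must decide for themselves when to stop, or when noise limits the size of an entangled team.

\end{document}
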